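# The Price of Independent Bit Flipping for Geo-Indistinguishable Histogram Aggregation

Claude

*Autonomous unpublished manuscript*

***Abstract*—The bit flipping matrix mechanism of Wang et al. reports a location as a string of independent bits. We ask how much histogram accuracy this independence costs, compared with the best one-round geo-indistinguishable mechanism on the same domain. Error is the worst-case mean square of an unbiased per-report estimator, and matrices may have any number of columns. Participants either share one fixed matrix, or draw a matrix at random and disclose it (cohorts). Suppose that a ball of radius $r/\epsilon$ holds at most $e^{g(r)}$ points more than $1/\epsilon$ apart. For $g(r)=r^\gamma$, a fixed matrix is optimal up to a constant factor on all such domains if and only if $\gamma<1/2$. For $g(r)=\sqrt r/\log^\beta(e+r)$, cohorts are optimal up to a constant factor on all such domains if and only if $\beta>1/4$. On arbitrary $n$-point domains, cohorts given $\alpha\ge1$ times the privacy budget lose a worst-case factor $n^{\Theta(1/\alpha)}$, up to constants, while a fixed matrix can lose $ne^{-O(\alpha)}$.**

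## I. Introduction

Many crowdsensing applications need a histogram of private location-based data. Geo-indistinguishability [2], [3] protects each participant by limiting how well a report distinguishes nearby inputs. For this task, Wang et al. [1] introduced the bit flipping matrix mechanism (BFMM): a participant holding $x$ reports independent bits, the $k$-th of which is 1 with probability $F_{x,k}$.

Wang et al. characterize the private matrices $F$, but set aside the search for the best one as impractical. They construct symmetric matrices instead, with an error bound that has one term for every bucket. Their experiments on lines and squares favor these matrices over the exponential mechanism by a factor proportional to the number of buckets.

This leaves a basic question. *Once the matrix is chosen well, is anything lost by making the bits independent?* Under ordinary local differential privacy, only a constant factor is lost [5], [6]. We show that for a general metric the answer depends on how fast balls grow, with a transition near $e^{\sqrt r}$. The reason is that a private matrix is a Lipschitz map into $\ell_1$, and an accurate one must keep the images of distant points well apart.

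Our contributions are as follows. Throughout, $g$ is the nondecreasing growth function described in the abstract, and matrices may be rectangular.

- If $\int^\infty g(r)^2r^{-2}\,dr<\infty$, a fixed matrix matches every one-round mechanism with the same budget, up to a factor depending only on $g$. This covers all finite subsets of a normed space of fixed dimension. At growth $A\sqrt r$, every fixed matrix can lose a factor of order $n^{1-O(1/A^2)}$.
- With cohorts, the weaker condition $\int^\infty g(r)^4r^{-3}\,dr<\infty$ suffices. At growth $\sqrt r/\log^{1/4}(e+r)$ the loss can be unbounded, even when the budget is multiplied by any constant.
- On arbitrary domains, the worst-case loss of cohorts with $\alpha$ times the budget is $n^{\Theta(1/\alpha)}$, up to constants. Removing the loss therefore takes $\alpha=\Theta(\log n)$.

Section II gives the model. Section III relates matrices to embeddings. Section IV constructs accurate matrices, and Section V constructs domains on which none exist. Section VI discusses earlier work, and Section VII concludes.

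## II. Definitions

### A. System Model

The domain is a metric space $(S,d)$ with $2\le n=|S|<\infty$. Each of $N$ participants holds some $x\in S$ and independently sends one report with law $Q_x$. A *decoder* $\phi$ maps reports to $\mathbb R^S$ and satisfies $\mathbb E_x\phi=e_x$, the unit vector at $x$. The sum $H''$ of the decoded reports is then an unbiased estimate of the histogram $H$.

*Definition 1 (error):* The error of the mechanism $Q$ is
$$V(Q)=\inf_\phi\ \max_{x\in S}\ \mathbb E_x\|\phi\|_2^2\ \ge 1.$$

The best worst-case value of $\mathbb E\|H''-H\|_2^2$ is thus $N(V(Q)-1)$. The extra 1 in $V$ accounts for the sampling error, which is present even without privacy.

### B. Privacy Definition

*Definition 2 ([2], [3]):* $Q$ is $\epsilon$-geo-indistinguishable, or *$\epsilon$-private*, if $Q_x\le e^{\epsilon d(x,y)}Q_y$ for all $x,y$.

A *bit flipping matrix* is any $F\in[0,1]^{S\times m}$, used as in Section I. In [1], $m=n$; we allow any finite $m$. In a *cohort scheme*, a term borrowed from RAPPOR [4], each participant draws a random $\epsilon$-private matrix independently of the data, and reports it together with the bits. We write
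$$V^{\rm opt}(\epsilon)\le V^{\rm coh}(\epsilon)\le V^{\rm mat}(\epsilon)$$
for the infimum of $V$ over all $\epsilon$-private mechanisms, over cohort schemes, and over fixed matrices.

We rescale $d$ so that the reference budget is $\epsilon=1$. Budget $\alpha\ge1$ then means $\alpha$ times the reference budget.

### C. Growth

*Definition 3:* $S$ has *growth* $g$ if, for every $r\ge1$, each closed ball $B(x,r)$ contains at most $e^{g(r)}$ points whose mutual distances exceed 1.

Nothing is assumed below distance 1. Subsets of a $D$-dimensional normed space have growth $D\log(2r+1)$, by a volume comparison. Logarithms are natural. The letters $c,C$ denote positive absolute constants, and $C_g$ depends only on $g$.

## III. Bit Flipping Matrices as Embeddings

### A. Logit Maps

In a private matrix, a column containing 0 or 1 is constant and can be deleted. What remains is described by its *logit map*
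$$\Phi(x)=\Big(\log\frac{F_{x,k}}{1-F_{x,k}}\Big)_k ,$$
and every map $S\to\mathbb R^m$ arises this way. Lipschitz constants of logit maps refer to the $\ell_1$ norm. The overlap of two rows is their Bhattacharyya coefficient $\mathrm{BC}_\Phi(x,y)=\sum_z\sqrt{Q_x(z)Q_y(z)}$.

***Lemma 1:***

1. $Q_x\le e^{\|\Phi(x)-\Phi(y)\|_1}Q_y$. Hence an $\alpha$-Lipschitz $\Phi$ gives an $\alpha$-private matrix.
2. If the matrix is $\alpha$-private, then $\Phi$ is $2\alpha$-Lipschitz.
3. $\mathrm{BC}_\Phi(x,y)$ is a product of one factor per column, each at most 1. A column with logits $\lambda$ and $-\lambda$ contributes $1/\cosh(\lambda/2)$, which is less than $8/9$ for $\lambda=1$.

*Proof:* As in [1, Theorem 1], the largest log-likelihood ratio of $x$ to $y$ is
$$L(x,y)=\sum_k\log\max\Big\{\frac{F_{x,k}}{F_{y,k}},\frac{1-F_{x,k}}{1-F_{y,k}}\Big\}\ge0 .$$
Comparing columns gives $L(x,y)+L(y,x)=\|\Phi(x)-\Phi(y)\|_1$, which proves the first two claims. The third follows from independence by direct computation. ∎

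### B. Lower Bounds for Histogram Estimation

Let $d_y$ be the distance from $y$ to its nearest neighbor, and put
$$v_y=\max\{1,d_y^{-2}\},\qquad \Lambda=\max_x\sum_y e^{-d(x,y)}v_y .$$
The following two-point bound, of Hammersley–Chapman–Robbins type, is our benchmark.

***Lemma 2:*** $V^{\rm opt}(1)\ge\Lambda/3$.

*Proof:* Since $\mathbb E_y\phi_y=1$, we have $\mathbb E_y\phi_y^2\ge1$. If $d_y<1$ and $y'$ is a nearest neighbor of $y$, then
$$1=\mathbb E_y\phi_y-\mathbb E_{y'}\phi_y\le(e^{d_y}-1)\mathbb E_y|\phi_y|\le\sqrt3\,d_y\,\mathbb E_y|\phi_y| .$$
So $\mathbb E_y\phi_y^2\ge v_y/3$ in both cases. Privacy gives $\mathbb E_x\phi_y^2\ge e^{-d(x,y)}v_y/3$. Sum over $y$. ∎

The next bound says that accurate bit flipping must spread points out.

***Lemma 3:*** Consider a cohort scheme with random logit map $\Phi$ and error $V$. For every nonempty $U\subseteq S$,
$$\frac1V\le\mathbb E_\Phi\,\frac1{|U|}\sum_{y\in U}\Big(\sum_{x\in U}e^{-\|\Phi(x)-\Phi(y)\|_1}\Big)^{-1}.$$

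*Proof:* Given $\Phi$, let $\Sigma(z)=\sum_{x\in U}Q_x(z)$. For any decoder, unbiasedness and Cauchy–Schwarz give
$$|U|^2=\Big(\mathbb E_\Phi\sum_{y\in U,\,z}Q_y(z)\phi_y(z)\Big)^2\le\Big(\mathbb E_\Phi\sum_{y\in U,\,z}\frac{Q_y(z)^2}{\Sigma(z)}\Big)\,|U|\max_x\mathbb E_x\|\phi\|_2^2 .$$
Bound $Q_y(z)/\Sigma(z)$ by Lemma 1(1), and sum over $z$. ∎

### C. Histogram Estimator

The greedy matrix of [1] with budget $1/2$ has one column for each $y$, with logit $d_y/4$ at $y$ and $-d_y/4$ elsewhere. It is $1/2$-private by [1, Theorem 2]. Its debiased bits $\hat b_y$ satisfy $\mathbb E_x\hat b_y=\mathbf 1[x=y]$ and have variance $1/(4\sinh^2(d_y/8))\le16/d_y^2$. Hence
$$\mathbb E_x\hat b_y^2\le17v_y.\tag{1}$$
Using all $n$ bits costs $\sum_yv_y$. We append columns that tell the aggregator which bits to ignore.

***Lemma 4:*** Let $\Phi$ be a random logit map that is always $L$-Lipschitz, and let $G\subseteq S$ be a jointly distributed random set. Suppose that for every $y$,
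$$\Pr[y\in G]\ge q>0,\qquad \mathbb E\Big[\mathbf 1[y\in G]\sum_{x\in G}v_x\,\mathrm{BC}_\Phi(x,y)\Big]\le M .$$
Then $V^{\rm coh}(L+1/2)\le136M/q^3$. If $\Phi$ is deterministic and $G=S$, then $V^{\rm mat}(L+1/2)\le136M$.

*Proof:* Concatenate the matrix of $\Phi$ with the greedy matrix, so that the budgets add. Disclose $(\Phi,G)$. Let $Z$ be the bits drawn from $\Phi$, with row laws $Q_x$. The aggregator forms the list
$$\mathcal L=\Big\{y\in G:\ \sum_{x\in G}v_x\mathbf 1[Q_x(Z)\ge Q_y(Z)]\le 2M/q\Big\}.$$
The defining inequality for the least likely member shows that $\sum_{y\in\mathcal L}v_y\le2M/q$.

Given $\Phi$, we have $\Pr_y[Q_x(Z)\ge Q_y(Z)]\le\mathrm{BC}_\Phi(x,y)$. Markov's inequality therefore gives $\pi_y:=\Pr_y[y\in\mathcal L]\ge q/2$. Define
$$\phi_y=\mathbf 1[y\in\mathcal L]\,\hat b_y/\pi_y .$$
The list is independent of the greedy bits, so $\mathbb E_x\phi=e_x$. By (1), $\mathbb E_x\|\phi\|_2^2\le17(2/q)^2(2M/q)$. ∎

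## IV. Constructions

### A. Arbitrary Domains

We use the following result of Mendel and Naor [8, Lemma 3.1]. For every $\Delta>0$ there is a random partition $\mathcal P$ of $S$ into sets of diameter at most $\Delta$ such that, for all $y$ and $0<t\le\Delta/8$,
$$\Pr[B(y,t)\subseteq\mathcal P(y)]\ge\big(|B(y,\Delta/8)|/|B(y,\Delta)|\big)^{16t/\Delta}.\tag{2}$$
Here $\mathcal P(y)$ is the part containing $y$.

***Theorem 1:*** For every $S$ and every $\alpha\ge1$,
$$V^{\rm coh}(\alpha)\le Cn^{C/\alpha}\,V^{\rm opt}(1),\qquad V^{\rm mat}(C\log^2n)\le C\,V^{\rm opt}(1).$$

*Proof:* Put $\kappa=\alpha/768$. If $\kappa<8$, the greedy matrix alone has error at most $17n\Lambda$, and Lemma 2 gives the first bound. Assume $\kappa\ge8$.

For each $i\ge0$ with $8^i<\operatorname{diam}S$, draw an independent partition $\mathcal P_i$ with $\Delta=8^i$, and put $t_i=8^i/\kappa$. Let $G$ consist of those $y$ with $B(y,t_i)\subseteq\mathcal P_i(y)$ for all $i$. The bounds (2) telescope to $\Pr[y\in G]\ge n^{-16/\kappa}$.

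For $P\in\mathcal P_i$ define
$$u_{i,P}(x)=\mathbf 1[x\in P]\,\chi_i(d(x,G)),\qquad\chi_i(a)=\min\{t_i/4,\ (t_i/2-a)_+\},$$
with $d(x,\emptyset)=\infty$. We claim that $u$ is 3-Lipschitz. Let $\delta=d(x,y)$.

- The $\chi_i$ vary only on the disjoint intervals $[t_i/4,t_i/2]$. So the scales at which $x$ and $y$ share a part contribute at most $\delta$ in total.
- If $\mathcal P_i$ separates $x$ and $y$, then $d(x,G)$ and $d(y,G)$ both exceed $t_i-\delta$. Such a scale contributes nothing unless $t_i<2\delta$, and then at most $t_i/2$. The total is at most $8\delta/7$.

Thus $\Phi_{i,P}=\frac\alpha6(u_{i,P}-t_i/8)$ defines an $(\alpha/2)$-Lipschitz map. Let $y\in G$ and $8^i<d(x,y)\le8^{i+1}$. Column $(i,\mathcal P_i(y))$ has logit $\alpha t_i/48=2\cdot8^{i+1}$ at $y$ and the opposite logit at $x$. Including the trivial case $d(x,y)\le1$, we obtain
$$\mathrm{BC}_\Phi(x,y)\le e^{1-d(x,y)}\qquad(y\in G,\ x\in S).\tag{3}$$
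Lemma 4 with $M=e\Lambda$, followed by Lemma 2, proves the first bound.

For the second, take $\kappa=16\log_2n$, so that $\Pr[y\in G]\ge1/2$. Draw $\lfloor\log_2n\rfloor+1$ independent copies. With positive probability their sets $G$ cover $S$. Concatenating such copies gives an $O(\log^2n)$-Lipschitz map satisfying (3) for all pairs. Apply Lemmas 4 and 2 again. ∎

### B. A Fixed Matrix for Slow Growth

For the rest of this section, $S$ has nondecreasing growth $g$. We may assume $g(r)\ge r^{1/4}$, since taking the maximum with $r^{1/4}$ affects neither integral below.

Fix a maximal set $X\subseteq S$ with mutual distances greater than 1. Let $\bar x$ be a nearest point of $X$ to $x$, so that $d(x,\bar x)\le1$. The definitions of growth and of $\Lambda$ give
$$|X\cap B(x,r)|\le e^{g(r)}\quad(r\ge1),\qquad\sum_{x:\,\bar x=z}v_x\le e\Lambda\quad(z\in X).\tag{4}$$

The next lemma handles a single scale. It combines random ball carving [9] with the local lemma, in the manner of [10].

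***Lemma 5:*** Put $s=g(5r)$ and $T=\lceil16s\rceil$, and suppose $r\ge128s$. There is a map $u_r:S\to[0,1]^m$ such that:

1. $u_r(x)$ and $u_r(y)$ differ in at most $2T$ coordinates, each by at most $128s\,d(x,y)/r$.
2. If $d(x,y)>2r$, they differ by exactly 1 in at least $T$ coordinates.

*Proof:* See Appendix A. ∎

Below, $r$ runs over the powers of two in $[r_0,\operatorname{diam}S]$, and $s,T$ depend on $r$ as in Lemma 5. Since $g$ is monotone, the integrals in Theorems 2 and 3 control the series $\sum_rs^2/r$ and $\sum_rs^4/r^2$ respectively. Either integral being finite forces $g(r)=o(\sqrt r)$. So Lemma 5 applies once $r_0$ is large in terms of $g$.

***Theorem 2:*** If $\int_1^\infty g(r)^2r^{-2}\,dr<\infty$, then $V^{\rm mat}(1)\le C_gV^{\rm opt}(1)$.

*Proof:* Let $\Phi$ be the concatenation of the maps $2u_r-\mathbf 1$. Its Lipschitz constant is at most $C\sum_rs^2/r$, which is at most $1/2$ for large $r_0$.

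If $2r<d(x,y)\le4r$, then $\mathrm{BC}_\Phi(x,y)\le(8/9)^T\le e^{-16s/9}$. By (4), these $x$ have total weight at most $e\Lambda e^{g(4r+1)}\le e\Lambda e^s$. Hence
$$\sum_xv_x\mathrm{BC}_\Phi(x,y)\le e\Lambda\Big(e^{g(2r_0+1)}+\sum_re^{-7s/9}\Big)\le C_g\Lambda ,$$
where we used $s\ge r^{1/4}$. Lemmas 4 and 2 finish the proof. ∎

For example, take a square planar grid with spacing $\delta\le1$ and side at least 1. The matrix of Theorem 2 has error $\Theta(\Lambda)=\Theta(\delta^{-4})$, however large the square is. The greedy matrix and estimator of [1] have error $\Theta(n\delta^{-2})$.

### C. Cohorts for Faster Growth

In Theorem 2 the privacy costs of the scales add. In Euclidean space only their squares would add. However, the usual embedding of $\ell_2$ into $\ell_1$ spreads a distance over many tiny coordinates, and the resulting bits barely distinguish anything.

Random hyperplanes give coordinates of unit size, but they are Lipschitz only on average, whereas privacy must hold for every pair. The next lemma repairs this by softening the hyperplanes wherever they are crowded.

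***Lemma 6:*** Let $g(r)=o(r)$ and $0<\eta\le1$. There is $w_0=w_0(g,\eta)$ with the following property. Let $X$ be a finite metric space whose balls of radius $r\ge1$ have at most $e^{g(r)}$ points, and let $f:X\to\ell_2^m$ be $\eta$-Lipschitz. Then there are a random logit map $\Psi$ on $X$, always $30\eta$-Lipschitz, and a random set $G_0\subseteq X$, such that for all $x,y$,
$$\Pr[x\in G_0]\ge\tfrac12,\qquad\mathbb E\big[\mathbf 1[x,y\in G_0]\,\mathrm{BC}_\Psi(x,y)\big]\le e^{w_0-\|f(x)-f(y)\|_2/12}.$$

*Proof:* See Appendix B. ∎

***Theorem 3:*** If $\int_1^\infty g(r)^4r^{-3}\,dr<\infty$, then $V^{\rm coh}(1)\le C_gV^{\rm opt}(1)$.

*Proof:* Put $K=e^{g(2)}$ and $\eta=1/(960K)$. Let $f$ be the concatenation of the maps $\sqrt T\,u_r$, restricted to $X$. Its squared Euclidean Lipschitz constant is at most $C\sum_rs^4/r^2$, which is at most $\eta^2$ for large $r_0$. Also, $d(x,y)>2r$ implies $\|f(x)-f(y)\|_2\ge T\ge16s$. Take $\Psi$ and $G_0$ from Lemma 6, and write $L=30\eta$.

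We extend $\Psi$ to $S$. For $z\in X$ let $\rho_z(x)=(2-d(x,z))_+$. At most $K$ of these numbers are nonzero, and their sum is at least 1. Normalize them to weights $\theta_z(x)$ summing to 1, and put $\Phi(x)=\sum_z\theta_z(x)\Psi(z)$. Then
$$\|\Phi(x)-\Psi(\bar x)\|_1\le3L\le1.\tag{5}$$

If $d(x,y)\ge1$, then (5) gives $\|\Phi(x)-\Phi(y)\|_1\le9L\,d(x,y)$. If $d(x,y)<1$, then $\sum_z|\theta_z(x)-\theta_z(y)|\le4K\,d(x,y)$, and every $z$ involved is within distance 4 of $\bar x$. So $\Phi$ has Lipschitz constant at most $16KL=1/2$.

By (5) and Lemma 1(1), $\mathrm{BC}_\Phi(x,y)\le e\,\mathrm{BC}_\Psi(\bar x,\bar y)$. Let $G=\{x:\bar x\in G_0\}$. Group the points $x$ according to $2r<d(\bar x,\bar y)\le4r$, and use (4). The hypotheses of Lemma 4 then hold with $q=1/2$ and
$$M=e^2\Lambda\Big(e^{g(2r_0)}+e^{w_0}\sum_re^{s-16s/12}\Big)\le C_g\Lambda .$$
Lemmas 4 and 2 finish the proof. ∎

## V. Hard Domains

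On each domain in this section, the exponential mechanism [11] has constant error.

***Lemma 7:*** If $\sum_{z\ne x}e^{-d(x,z)/2}\le1/2$ for all $x$, then $V^{\rm opt}(1)\le9$.

*Proof:* The mechanism $Q_x(z)\propto e^{-d(x,z)/2}$ is 1-private. Its matrix is $D^{-1}(I+E)$, where $D$ is diagonal with entries in $[1,3/2]$ and the rows of $E$ have $\ell_1$ norm at most $1/2$. So the rows of $Q^{-1}=(I+E)^{-1}D$ have $\ell_1$ norm at most 3. Decode $z$ as row $z$ of $Q^{-1}$. ∎

### A. Expanders

There is $c_0\in(0,1]$ such that, for every even $n\ge4$, some cubic graph $\Gamma_n$ on $n$ vertices has at least $c_0|W|$ edges leaving each set $W$ of at most $n/2$ vertices [12]. Decomposing into cuts, as in [13], shows that every map $\Phi$ from its vertices to $\ell_1$ satisfies
$$\mathbb E_{x,y}\|\Phi(x)-\Phi(y)\|_1\le C_0\,\mathbb E_{\text{edge }xy}\|\Phi(x)-\Phi(y)\|_1,\qquad C_0=3/c_0,\tag{6}$$
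where both averages are uniform.

***Theorem 4:*** Let $S$ be the vertex set of $\Gamma_n$, with the path metric in which edges have length $a\ge6$. Then $V^{\rm opt}(1)\le9$, and for all $\alpha\ge1$:

1. $V^{\rm mat}(\alpha)\ge\frac n2e^{-8C_0a\alpha}$.
2. If $a=6$, then $V^{\rm coh}(\alpha)\ge cn^{c/\alpha}$.
3. If $a=2A^{-2}\log n$ with $A>0$, then $S$ has growth $A\sqrt r$, and $V^{\rm mat}(\alpha)\ge\frac12n^{1-16C_0\alpha/A^2}$.

*Proof:* Lemma 7 applies because $\sum_{k\ge1}3\cdot2^{k-1}e^{-3k}<1/2$.

Let $\Phi$ come from an $\alpha$-private matrix. By Lemma 1(2) and (6), some vertex has average $\Phi$-distance at most $2C_0a\alpha$ to all vertices. By Markov's inequality there is a set $U_\Phi$ of at least $n/2$ vertices whose image has diameter at most $\rho=8C_0a\alpha$. Lemma 3 with $U=U_\Phi$ gives (1).

For (2), put $k=\lfloor\log n/(24\alpha)\rfloor$. If $y$ is within $k$ edges of $U_\Phi$, then
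$$\sum_{x\in S}e^{-\|\Phi(x)-\Phi(y)\|_1}\ge\tfrac n2e^{-\rho-12\alpha k}\ge\tfrac12\sqrt n\,e^{-\rho}.$$
By expansion, each further step away from $U_\Phi$ removes at least a fraction $c_0/3$ of the vertices not yet reached. For the vertices beyond $k$ steps, the sum is still at least 1. Lemma 3 with $U=S$ gives
$$1/V\le2e^\rho n^{-1/2}+(1-c_0/3)^k .$$
This proves (2) when $\rho\le\frac14\log n$. Otherwise $n^{1/\alpha}$ is bounded by an absolute constant, and $V\ge1$ suffices.

For (3), a ball of radius $r$ has at most $\min\{n,4^{r/a}\}$ points, and $\min\{\log n,2r/a\}\le\sqrt{(2r/a)\log n}=A\sqrt r$. The error bound follows from (1). ∎

With $a=6$, the comparison observed in [1] is reversed: at the same budget, the exponential mechanism beats *every* fixed matrix by a factor of order $n$. Part (2) shows that the exponent in the first bound of Theorem 1 has the right order.

### B. Products of Expanders

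Cohorts evade an obstruction at a single scale by serving only some of the points at a time. To defeat them near the threshold, we combine many scales.

***Theorem 5:*** Let $g_*(r)=\sqrt r/\log^{1/4}(e+r)$. There are arbitrarily large domains of growth $g_*$ with $V^{\rm opt}(1)\le9$ and
$$V^{\rm coh}(\alpha)\ge\frac c\alpha\sqrt{\log\log\log n}\qquad\text{for all }\alpha\ge1 .$$

*Proof:* See Appendix C. ∎

***Corollary:*** The ratio $V^{\rm mat}(1)/V^{\rm opt}(1)$ is bounded over domains of growth $r^\gamma$ if and only if $\gamma<1/2$. The ratio $V^{\rm coh}(1)/V^{\rm opt}(1)$ is bounded over domains of growth $\sqrt r/\log^\beta(e+r)$ if and only if $\beta>1/4$.

*Proof:* Theorems 2 and 3, applied to the least nondecreasing majorant of the growth function, give boundedness. In all remaining cases the growth function is at least $g_*$, and Theorem 5 applies. ∎

## VI. Related Work

**Uniform privacy.** When all distances are equal, the optimal histogram error is well understood [6], [14], and asymmetric unary encoding attains its order [5]. Cohorts appear in RAPPOR [4]. The obstructions found here do not arise for that metric.

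**Metric privacy.** Alvim et al. [15] study distribution estimation under metric privacy, and Gu et al. [16] optimize unary encodings with input-dependent probabilities. Acharya et al. [17] combine a disclosed block label with private estimation inside the block, an idea related to Lemma 4. Boedihardjo et al. [18] relate metric entropy to the accuracy of releasing a single point.

The closest work besides [1] is that of Xiang et al. [7]. They give an $\ell_1$ condition for the privacy of linear encodings with Laplace noise, and use a rectangular bit flipping matrix for range queries on Manhattan grids. We know of no earlier result that determines for which metrics such encodings can compete with all mechanisms.

**Embeddings.** Expanders are the classical obstruction to $\ell_1$ embeddings [13] and to large well-embeddable subsets [19]. The exponent in Theorem 1 is inherited from the metric Ramsey theorem [8]. Rescaled expanders were used to prescribe embedding quality in [20], and the smoothing in Appendix C follows the method of metric cotype [21].

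For spaces whose balls have uniform volume about $e^{g(r)}$, Tessera [22] constructs $L_p$ embeddings separating points at distance $r$ by $\omega(r)$, provided $\int^\infty(\omega(r)g(r)/r)^p\,dr/r<\infty$. Our two integrals are this condition with $\omega=g$ and $p=1,2$. Separation in norm does not by itself make rows statistically distinguishable. Lemma 6 supplies that step, and Theorem 5 shows that the resulting logarithmic exponent cannot be improved.

## VII. Conclusion

Independent bits cost only a constant factor in histogram error on domains of fixed dimension, and much more generally at growth $e^{r^\gamma}$ with $\gamma<1/2$. At growth $e^{A\sqrt r}$ with large $A$, a fixed matrix can lose almost a factor $n$. For cohorts we have located the threshold down to the exponent of the logarithm.

Two gaps remain for fixed matrices. Their critical logarithmic exponent lies between $1/4$ and $1/2$, and the budget factor they need on arbitrary domains lies between the orders $\log n$ and $\log^2n$. Our constructions use more than $n$ columns in general, and their constants are not tuned for practice.

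## Appendix

### A. The proof of Lemma 5

Put $\lambda=4s/r$ and $t=r/(64s)$, so that $2\le t\le r$. Order $X$, and give each $z\in X$ an independent exponential variable $R_z$ of rate $\lambda$. The *cluster* of $z$ is $B(z,\min\{R_z,r\})$ minus all earlier such balls. Clusters are disjoint and have diameter at most $2r$.

Call $x\in X$ *padded* if $B(x,t)$ lies in one cluster. This depends only on the variables $R_z$ with $z\in Y=X\cap B(x,2r)$. The probability that one of them exceeds $r$ is at most $e^{s-4s}<1/8$.

Let $z$ be the first point of $Y$ with $R_z\ge d(x,z)-t$. It exists because $x\in Y$. By memorylessness, $R_z\ge d(x,z)+t$ with probability at least $e^{-2\lambda t}\ge7/8$. If this holds and no radius in $Y$ is truncated, then all earlier balls miss $B(x,t)$ and the ball of $z$ contains it. So $x$ is padded with probability at least $3/4$.

Repeat the construction $T$ times independently. By Hoeffding's inequality, $x$ is padded in fewer than $T/2$ trials with probability at most $e^{-T/8}\le e^{-2s}$. This event shares variables with at most $e^{g(4r)}-1\le e^s-1$ of the other such events. Since $e\cdot e^{-2s}e^s\le1$, the Lovász local lemma gives an outcome in which every $x\in X$ is padded at least $T/2$ times.

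For each cluster $P$ of each trial, give $u_r$ the coordinate
$$\min\{1,\ 2d(x,S\setminus P)/t\}.$$
It is $(128s/r)$-Lipschitz and vanishes outside $P$, which proves (1). When $\bar x$ is padded, $B(x,t/2)$ lies in a cluster $P$. The coordinate of $P$ then equals 1 at $x$, and equals 0 at every $y$ with $d(x,y)>2r$. Counting these coordinates for both $x$ and $y$ proves (2). ∎

### B. The proof of Lemma 6

Choose $w_0\ge3$ so that $g(2w/\eta)\le w/2$ for all $w\ge w_0$. Call the numbers $2^iw_0$, $i\ge0$, *dyadic widths*.

*Soft hyperplanes.* Let $(\xi_k,\tau_k)$ be a Poisson process on $\mathbb R^m\times\mathbb R$, whose intensity is standard Gaussian measure times Lebesgue measure. Put $h_k(x)=\langle\xi_k,f(x)\rangle-\tau_k$. For a dyadic width $w$, let
$$\Psi_w(x)=\big(\max\{-1,\min\{1,h_k(x)/w\}\}\big)_k .$$
Define $\Psi_w$ for other $w\ge w_0$ by linear interpolation. Almost surely, over any bounded range of widths only finitely many coordinates depend on $(x,w)$. Constant coordinates are deleted at the end.

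For a dyadic width $w$, call $(x,w)$ *regular* if:

- (R1) at most $10w$ indices $k$ have $|h_k(x)|\le2w$;
- (R2) $\|\Psi_w(x)-\Psi_w(y)\|_1\le10\eta\,d(x,y)$ for all $y$ with $\eta\,d(x,y)\le2w$.

The count in (R1) is Poisson with mean $4w$. So (R1) fails with probability at most $e^{4(e-1)w-10w}\le e^{-2w}$.

For (R2), fix $y\ne x$. Put $\delta=\eta\,d(x,y)$ and $\zeta=\langle\xi,f(x)-f(y)\rangle/\delta$, a centered Gaussian of variance at most 1. Let $\sigma(\xi,\tau)$ be the contribution of the point $(\xi,\tau)$ to $\|\Psi_w(x)-\Psi_w(y)\|_1$. Then $w\sigma/\delta\le|\zeta|$ and $\int\sigma\,d\tau=2\delta|\zeta|$. Using $e^u-1\le ue^u$, we obtain
$$\log\mathbb E\exp\Big(\frac w\delta\|\Psi_w(x)-\Psi_w(y)\|_1\Big)=\mathbb E_\xi\!\int(e^{w\sigma/\delta}-1)\,d\tau\le2w\,\mathbb E|\zeta|e^{|\zeta|}\le8w .$$
So the inequality in (R2) fails for this $y$ with probability at most $e^{-2w}$. There are at most $e^{w/2}-1$ relevant points $y\neq x$. Hence
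$$\Pr[(x,w)\text{ is irregular}]\le e^{-3w/2}.\tag{7}$$

*Choosing the width.* Let $w^*(x)$ be the least dyadic width such that $(x,w)$ is regular for all dyadic $w\ge w^*(x)$. It is almost surely finite by (7). Interpolating (R1) and (R2) gives two facts:

- $w\mapsto\Psi_w(x)$ is 10-Lipschitz on $[w^*(x),\infty)$.
- $\|\Psi_w(x)-\Psi_w(y)\|_1\le10\eta\,d(x,y)$ whenever $w\ge\max\{w^*(x),\eta\,d(x,y)\}$.

Define
$$W(x)=\max_{z\in X}\big(w^*(z)-\eta\,d(x,z)\big),\qquad\Psi(x)=\Psi_{W(x)}(x).$$
Then $W\ge w^*\ge w_0$, and $W$ is $\eta$-Lipschitz. Given $x,y$, put $\delta=\eta\,d(x,y)$ and $w=\max\{W(x),W(y),\delta\}$. Both $w-W(x)$ and $w-W(y)$ lie in $[0,\delta]$. Passing from $\Psi(x)$ to $\Psi_w(x)$, then to $\Psi_w(y)$, and then to $\Psi(y)$ costs at most $10\delta$ at each step. So $\Psi$ is $30\eta$-Lipschitz.

*The good set.* Let $G_0=\{x:W(x)=w_0\}$. If $x\notin G_0$, some $z$ has $w^*(z)>w_0+\eta\,d(x,z)$. Then $(z,w)$ is irregular for $w=w^*(z)/2$, and $\eta\,d(x,z)\le2w$. By (7) and a union bound over $z$ and dyadic $w$, this has probability at most $\sum_we^{-w}<1/2$.

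Finally, let $\nu$ count the indices $k$ for which one of $h_k(x),h_k(y)$ is at least $w_0$ and the other is at most $-w_0$. It is Poisson with mean
$$\mu=\mathbb E\big(|\langle\xi,f(x)-f(y)\rangle|-2w_0\big)_+\ge\tfrac34\|f(x)-f(y)\|_2-2w_0 .$$
If $x,y\in G_0$, each such column has logits $1$ and $-1$, so $\mathrm{BC}_\Psi(x,y)\le(8/9)^\nu$. The claim follows from $\mathbb E(8/9)^\nu=e^{-\mu/9}$. ∎

### C. The proof of Theorem 5

We first prove an inequality for grids. Write $x^{j\to t}$ for $x$ with its $j$-th coordinate replaced by $t$.

***Lemma 8:*** Let $\Phi:\prod_{j\in I}\{0,\dots,m_j\}\to\ell_1$ be $\lambda$-Lipschitz for the $\ell_\infty$ metric, and let $k=|I|$. For $x$ uniform in $\prod_j\{0,\dots,m_j-1\}$, put $D_j=\|\Phi(x^{j\to m_j})-\Phi(x^{j\to0})\|_1$. Then
$$\sum_j\big((\mathbb ED_j-2\lambda k^2)_+/m_j\big)^2\le32\lambda^2 .$$

*Proof:* Extend $\Phi$ to $\mathbb Z^I$ by clamping coordinates. Let $\Psi(x)$ be the average of $\Phi$ over $x+\{0,\dots,k^2-1\}^I$. Then $\Psi$ is $\lambda$-Lipschitz and within $\lambda k^2$ of $\Phi$.

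Put $\partial_j\Psi(x)=\Psi(x+e_j)-\Psi(x)$. This is an average of vectors of norm at most $\lambda$, so moving $x$ by one unit vector changes it by at most $2\lambda/k^2$. For $I'\subseteq I$, telescoping $\Psi(x+\mathbf 1_{I'})-\Psi(x)$ therefore gives
$$\Big\|\sum_{j\in I'}\partial_j\Psi(x)\Big\|_1\le\lambda+\frac{k(k-1)}2\cdot\frac{2\lambda}{k^2}\le2\lambda .$$
Minkowski's inequality, followed by Khintchine's inequality in each coordinate, yields
$$\Big(\sum_j\|\partial_j\Psi(x)\|_1^2\Big)^{1/2}\le\sqrt2\,\mathbb E_\pm\Big\|\sum_j\pm\partial_j\Psi(x)\Big\|_1\le4\sqrt2\,\lambda .$$
Telescoping in direction $j$ gives $\mathbb ED_j\le2\lambda k^2+m_j\mathbb E\|\partial_j\Psi(x)\|_1$. Apply Jensen's inequality. ∎

*The domain.* Let $J$ be a large integer, $I=\{J,\dots,J^2\}$, and $b=J^{10}$. For $j\in I$ put
$$n_j=2^{2^j},\qquad m_j=\lceil200\cdot2^j\sqrt j/b\rceil,\qquad a_j=m_jb .$$
Then $200\le a_j/(2^j\sqrt j)\le400$. Form $Y_j$ from $\Gamma_{n_j}$ by replacing each edge with a path of $m_j$ steps of length $b$. Let $S=\prod_{j\in I}Y_j$ with the maximum metric. Since $|Y_j|\le n_j^2$, we have $\log\log\log n\le2\log J$.

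*Growth.* Balls of radius $r<b$ are single points. Let $r\ge b$. A ball of radius $r$ in $Y_j$ meets at most $6\min\{4^{r/a_j},n_j\}$ original edges, each in at most $8r$ points. Hence, in $S$,
$$\log|B(x,r)|\le J^2\log(48r)+\sum_{j\in I}\min\{2r/a_j,\ 2^j\}.$$
As $J^2\le r^{1/5}$, the first term is at most $g_*(r)/2$ for large $J$.

Let $i$ be the largest integer with $2^i\le g_*(r)/8$. For large $J$ we have $i\ge\frac12\log(e+r)$. The terms with $j\le i$ sum to at most $g_*(r)/4$. The others sum to at most
$$\frac{2r}{200\cdot2^i\sqrt i}\le\frac{32\sqrt2}{200}\cdot\frac r{g_*(r)\sqrt{\log(e+r)}}\le\frac{g_*(r)}4 .$$
So $|B(x,r)|\le e^{g_*(r)}$, and $S$ has growth $g_*$.

Nonzero distances are integers that are at least $b$. Thus $\sum_{z\ne x}e^{-d(x,z)/2}\le\sum_{l\ge b}e^{\sqrt l-l/2}\le1/2$, and Lemma 7 gives $V^{\rm opt}(1)\le9$.

*Every factor must be stretched.* Take an $\alpha$-private cohort scheme with error $V$. We show that $V\ge c\sqrt{\log J}/\alpha$. We may assume $V\le J$ and $\alpha\le J$, since otherwise the bound is trivial.

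Fix $j$ and all coordinates other than the $j$-th. Let $U$ be the resulting copy of the $n_j$ original vertices. For $y\in U$, let $\bar D(y)$ be the average of $\|\Phi(x)-\Phi(y)\|_1$ over $x\in U$. Take expectations over $\Phi$ and a uniform $y\in U$. Lemma 3, Jensen's inequality and Markov's inequality give
$$\frac1V\le\mathbb E\min\{1,e^{\bar D(y)}/n_j\}\le n_j^{-1/2}+\frac{2\,\mathbb E\bar D(y)}{\log n_j}.$$
Since $V\le J\le\sqrt{n_j}/2$, it follows that $\mathbb E\bar D(y)\ge2^j/(6V)$. By (6), the endpoints of a uniformly random original edge of this copy have expected $\Phi$-distance at least $2^j/(6C_0V)$.

*The stretches accumulate.* Choose an independent uniform original edge in every factor. The product of the corresponding paths is a grid. On it, $\Phi$ is $\lambda$-Lipschitz for the $\ell_\infty$ metric on indices, with $\lambda=2\alpha b$.

The left side of Lemma 8 is convex in the numbers $\mathbb ED_j$. So the lemma still holds after we also average $D_j$ over the edges and over $\Phi$. The preceding step, applied conditionally on the coordinates other than $j$, gives
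$$\mathbb ED_j\ge\frac{2^j}{6C_0V}.$$
For large $J$ this is at least $8J^{15}$, and hence at least $4\lambda|I|^2$. Therefore
$$128\alpha^2\ge\sum_{j\in I}\Big(\frac{2^j}{12C_0Va_j}\Big)^2\ge\frac1{(4800\,C_0V)^2}\sum_{j=J}^{J^2}\frac1j\ge\frac{\log J}{(4800\,C_0V)^2}.$$
Thus $V\ge c\sqrt{\log J}/\alpha$, which proves the theorem. ∎
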